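# A Complex-Time Barrier for Smooth Koopman Eigenfunctionals of Spatially Homogeneous Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far smooth Koopman eigenfunctionals extend from an unstable equilibrium of a semilinear parabolic system along its orbits of constant states. The system is scalar and one-dimensional, with Neumann boundary conditions and a space-independent analytic reaction term. For all diffusion coefficients outside a set of Hausdorff dimension zero, the answer is a radius of convergence computed from the reaction ODE alone. Below this barrier, analytic principal eigenfunctionals exist. Once the orbit segment reaches the barrier, every $C^\infty$ eigenfunctional defined near it has vanishing derivatives of all positive orders on it. With a single unstable mode, eigenfunctionals of each finite smoothness class do pass the barrier. For polynomial reactions, the best residual of polynomial approximations of the leading eigenfunctional with bounded Hessian decays exponentially in the degree below the barrier, and at most algebraically beyond it. For the quadratic example of Deutscher and Enderes, the barrier is exactly the state $x\equiv-1/2$.

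## I. Introduction

*1) Background and Motivation:* Deutscher and Enderes [1] stabilize unknown semilinear parabolic systems by lifting the state with finitely many Koopman eigenfunctionals [2], which are learned from a polynomial dictionary. Their lifted model is valid wherever the eigenfunctionals are defined. Smooth eigenfunctionals are assumed in [1], and their domain is not determined. The limited region of attraction in the simulations is ascribed to the low degree of the dictionary. This raises the question of how large a domain richer dictionaries can reach.

Known results suggest a favorable answer. Eigenfunctions of a stable equilibrium extend to its entire basin, both for ODEs [3], [4] and for semiflows [5]. At a nonresonant saddle of a smooth ODE, Sternberg's theorem [6] gives local $C^\infty$ eigenfunctions. The backward flow then carries them to a neighborhood of any orbit segment leaving the saddle.

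A parabolic PDE has no backward flow. At its unstable equilibria, continuous conjugacies and eigenfunctionals are constructed in [7], [5]. Analytic ones follow, under small divisor conditions, from the infinite-dimensional Siegel theorems of Zehnder [8] and Nikolenko [9]. These theorems concern a small neighborhood of the equilibrium.

The closest nonlocal observation is due to Page and Kerswell [10]. For $\dot c=c-c^3$, they show that the Koopman mode expansion about the origin stops converging at $c=1/\sqrt2$, although the eigenfunctions themselves are regular there. The cause is a singularity of the orbit in complex time. Such singularities of heteroclinic orbits are studied for a quadratic heat equation by Fiedler and Stuke [11].

*2) Contribution:* It is shown that, in the presence of diffusion, complex-time singularities obstruct the eigenfunctionals themselves. The results concern the systems of [1] with space-independent coefficients and an unstable origin. The domains considered are neighborhoods of segments of constant states.

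- Outside a set of diffusion coefficients of Hausdorff dimension zero, Theorems 1 and 2 give a necessary and sufficient condition on the segment for the existence of $C^\infty$ principal eigenfunctionals. The obstruction applies to all finite-dimensional $C^\infty$ linear liftings, whatever their eigenvalues. It occurs strictly inside every heteroclinic orbit of constant states leaving the origin.
- If such a heteroclinic orbit exists, then for a residual set of diffusion coefficients there is no $C^\infty$ principal eigenfunctional even locally. The equilibrium is nevertheless hyperbolic and nonresonant, so Sternberg's theorem fails for these PDEs.
- With one unstable mode and an irrational parameter ratio $\omega$, principal eigenfunctionals of every finite smoothness class exist on a fixed neighborhood of any segment (Theorem 3). This resembles the behavior of center manifolds [12].
- For polynomial reactions and the diffusion coefficients of the first item, the barrier separates exponential from at most algebraic decay of the residual of polynomial dictionaries (Theorem 4). This concerns the leading eigenfunctional and approximants with bounded Hessian.

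The new results are the obstruction, its exact location and its consequence for approximation. The existence proofs adapt classical tools, namely Newton's iteration for small divisors (cf. [8], [9]) and Sternberg's correction of a formal solution [6]. The use of potential theory to control exceptional parameters follows an idea of Pérez-Marco [13].

*3) Organization:* Section II states the problem, and Section III expands the Koopman generator along the orbit. Sections IV and V treat the two sides of the barrier. Polynomial dictionaries are considered in Section VI, and the example of [1] in Section VII.

## II. Problem Formulation

*1) Semilinear Parabolic System:* Consider

$$\dot x(z,t)=\rho x''(z,t)+F(x(z,t)),\qquad x'(0,t)=0,\quad x'(1,t)=u(t),\tag{1}$$

on $z\in[0,1]$. Here $\rho>0$, and $F:\mathbb R\to\mathbb R$ is real analytic with $F(0)=0$ and $a=F'(0)>0$. For $u=0$, (1) generates a local semiflow $\mathcal T(t)$ on $\mathbb X=C[0,1]$. The linearization $\mathcal A=\rho\partial_z^2+a$ with Neumann conditions has the eigenpairs

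$$\phi_j(z)=\cos j\pi z,\qquad \lambda_j=a(1-\omega j^2),\qquad \omega=\rho\pi^2/a,\qquad j\in\mathbb N_0 .$$

The coefficient of $\phi_j$ in the cosine series of $x$ is $x_j$, and $\bar x=x_0$ is the mean. For $\mathbf j=(j_1,\dots,j_m)$, write

$$x_{\mathbf j}=x_{j_1}\cdots x_{j_m},\qquad N(\mathbf j)=\sum_lj_l^2,\qquad \lambda_{\mathbf j}=\sum_l\lambda_{j_l}=a(m-\omega N(\mathbf j)).$$

If $\omega$ is irrational, the origin is hyperbolic and nonresonant, i.e., $\lambda_i\ne\lambda_{\mathbf j}$ for $m\ge2$. The number $\omega$ is *Diophantine* if there are $\gamma,\alpha>0$ with

$$|\omega N-p|\ge\gamma p^{-\alpha}\qquad\text{for all integers }N\text{ and }p\ge1.\tag{2}$$

Only rational and Liouville numbers violate (2). They form a set of Hausdorff dimension zero.

*2) Koopman Eigenfunctionals:* A *linear lifting* on an open set $U\subset\mathbb X$ is a map $\psi:U\to\mathbb C^n$ for which there is a matrix $\Lambda$ with

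$$\psi[x(t)]=\mathrm e^{\Lambda t}\psi[x(0)]$$

along every uncontrolled solution, as long as it stays in $U$. For $n=1$ it is an *eigenfunctional*. A *principal eigenfunctional* $\varphi_i$ has the eigenvalue $\lambda_i$ and satisfies $\varphi_i[0]=0$ and $D\varphi_i[0]x=x_i$.

A $C^1$ lifting satisfies $\mathcal L\psi=\Lambda\psi$ on $U\cap D(\mathcal A)$, where

$$\mathcal L\psi[x]=D\psi[x]\big(\rho x''+F(x)\big)$$

is the Koopman generator. Smoothness is meant in the Fréchet sense. Smooth functionals on $L_2(0,1)$, the space used in [1], restrict to smooth functionals on $\mathbb X$. Hence the negative results below apply to them as well.

*3) Orbits of Constant States:* Constant states obey $\dot c=F(c)$. Let $I$ be the largest open interval around $0$ containing no other zero of $F$. The function

$$\sigma(c)=c\exp\int_0^c\Big(\frac a{F(\xi)}-\frac1\xi\Big)\mathrm d\xi$$

satisfies $F\sigma'=a\sigma$ and $\sigma'(0)=1$. It is an analytic diffeomorphism of $I$ onto an interval $J$. With $W=\sigma^{-1}$, the solution starting at $c$ is $W(\sigma(c)\mathrm e^{at})$. Define

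$$h(s)=\frac1aF''(W(s))\,W'(s),\qquad s\in J,\tag{3}$$

and let $R\in(0,\infty]$ be the radius of convergence of its Taylor series $\sum h_ms^m$. The states with $|\sigma(c)|=R$ form the *barrier*. It does not depend on $\rho$.

*4) Extension Problem:* For $c\in I\setminus\{0\}$, let $\Sigma_c\subset\mathbb X$ be the closed segment of constant states between $0$ and $c$, and let $J_c=\sigma(\Sigma_c)$. A $C^\infty$ lifting is *flat* on a set if all its derivatives of positive order vanish there. Principal eigenfunctionals are not flat at $0$, and an analytic lifting that is flat on $\Sigma_c$ is constant near $\Sigma_c$. The problem is to decide for which $c$ some neighborhood of $\Sigma_c$, however thin, carries a $C^\infty$ lifting that is not flat on $\Sigma_c$.

## III. The Koopman Generator along the Orbit

For $\bar x\in I$, introduce analytic coordinates $(s,y)$ by

$$x=W(s)+W'(s)y,\qquad \bar y=0 .$$

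Their derivative at the origin is the identity. Put $P=W''/W'$ and

$$G(s,\eta)=\frac{F(W+W'\eta)-F(W)-F'(W)W'\eta}{W'}=\frac a2h(s)\eta^2+O(\eta^3),$$

where $W$ and $W'$ are evaluated at $s$.

**Lemma 1 (Normal coordinates).** *For $u=0$ and with $G=G(s,y(z))$, the system (1) becomes*

$$\dot s=as+\overline G,\qquad \dot y=\mathcal Ay+G-\overline G-P(s)\overline G\,y.\tag{4}$$

*The functions $W$ and $P$ extend holomorphically to $|s|<R$. For each $r<R$, the function $G$ extends holomorphically to a neighborhood of $\{|s|\le r\}\times\{0\}$.*

*Proof.* One has $F(W)=asW'$, and hence $F'(W)W'=aW'+asW''$. Inserting the coordinates into (1) gives

$$W'\dot s+W''\dot s\,y+W'\dot y=asW'+W'\mathcal Ay+asW''y+W'G .$$

The mean and the mean-free part of this identity are (4).

Moreover, $P(s)=(F'(W)-a)/(as)=s^{-1}\int_0^sh$. Thus $P$ and $W'=\exp\int_0^sP$ are holomorphic on $|s|<R$, and $W'$ has no zero there. By the implicit function theorem, the equation $W(\zeta)=W(s)+W'(s)\eta$ has a holomorphic solution $\zeta(s,\eta)$ with $\zeta(s,0)=s$ near $\{|s|\le r\}\times\{0\}$. Replacing $F(W+W'\eta)$ by $a\zeta W'(\zeta)$, and using the two identities above for the other terms, extends $G$. ∎

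If $F$ is entire, Lemma 1 and (3) show that $R$ is the radius of convergence of $W$. The barrier then marks the first complex-time singularity of the orbit. The next lemma, which is in the spirit of [11], shows that every heteroclinic orbit of constant states leaving the origin crosses it.

**Lemma 2 (Location of the barrier).** *If $c_*$ is a finite endpoint of $I$, then $R<\infty$, and $|\sigma(c)|=R$ for some $c$ strictly between $0$ and $c_*$.*

*Proof.* The equilibrium $c_*$ is not reached in finite time, so $|\sigma(c)|\to\infty$ as $c\to c_*$. Suppose that $R=\infty$. Then $W$ is entire. For $c$ close to $c_*$, the complex-time solution of $\dot c=F(c)$ exists for $|t|\le\pi/a$ and stays within $|c_*|/2$ of $c_*$. By the identity theorem it equals $W(\sigma(c)\mathrm e^{at})$. Hence $|W-c_*|\le|c_*|/2$ on the circle $|s|=|\sigma(c)|$. Since $W(0)=0$, this contradicts the maximum principle. ∎

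For a smooth functional $\theta$, let $\theta_m(s,y)$ be its Taylor term of degree $m$ in $y$, with $\theta_m=0$ for $m<0$. It is determined by its values on cosine polynomials $y$, because these are dense. On such $y$, (4) gives

$$(\mathcal L\theta)_m=\mathcal L_0\theta_m+\frac a2h(s)\Big(D_y\theta_{m-1}\,\big(y^2-\overline{y^2}\big)+\overline{y^2}\,\partial_s\theta_{m-2}\Big)+\cdots,\tag{5}$$

where $\mathcal L_0=as\partial_s+\sum_{j\ge1}\lambda_jy_j\partial_{y_j}$. The omitted terms are linear in $D_y\theta_l$ with $l\le m-2$ and in $\partial_s\theta_l$ with $l\le m-3$. Comparing coefficients of monomials in (5) leads to the *Euler equation*

$$sk'(s)-\mu k(s)=-g(s).\tag{6}$$

**Lemma 3 (Euler equation).** *Let $J_0\ni0$ be a nondegenerate compact interval, let $\mu\in\mathbb C\setminus\mathbb N_0$, and let $\ell>\operatorname{Re}\mu$ be a positive integer. For $g\in C^\ell(J_0)$, equation (6) has exactly one solution $k=\mathcal S_\mu g$ in $C^\ell(J_0)$. The operator $\mathcal S_\mu$ is bounded on $C^\ell(J_0)$ and holomorphic in $\mu$. If instead $\mu=p\in\mathbb N_0$ and $g=0$, the $C^\infty$ solutions are the multiples of $s^p$.*

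*Proof.* Let $\pi_g(s)=\sum_{l<\ell}g_ls^l$ be the Taylor polynomial of $g$, and put

$$\mathcal S_\mu g(s)=\sum_{l<\ell}\frac{g_ls^l}{\mu-l}-\int_0^1(g-\pi_g)(s\tau)\,\tau^{-\mu-1}\mathrm d\tau .$$

The $s$-derivatives of the integrand up to order $\ell$ are bounded by $C\|g\|_{C^\ell}\tau^{\ell-\operatorname{Re}\mu-1}$. This gives boundedness and holomorphy. An integration by parts verifies (6).

On each side of $0$, the homogeneous solutions are multiples of $|s|^\mu$. For $\mu\notin\mathbb N_0$, the $\ell$-th derivative of this function is unbounded, which proves uniqueness. For $\mu=p$, continuity of the $p$-th derivative gives the last assertion. ∎

Define $k(\mu,s)=\mathcal S_\mu h(s)$ for $s\in J$. By uniqueness it does not depend on $\ell$ or $J_0$. For $\operatorname{Re}\mu<0$ it reduces to

$$k(\mu,s)=-\int_0^1h(s\tau)\,\tau^{-\mu-1}\mathrm d\tau.\tag{7}$$

## IV. Eigenfunctionals below the Barrier

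The constructions take place in the space $\mathbb W\cong\ell^1$ of cosine series with norm $\sum|x_j|$. It is a Banach algebra, since $2\phi_j\phi_l=\phi_{j+l}+\phi_{|j-l|}$. The next lemma transfers the results to $\mathbb X$.

**Lemma 4 (Smoothing).** *For each $\mathbb W$-neighborhood $V$ of $\Sigma_c$, there is an $\mathbb X$-neighborhood $U$ of $\Sigma_c$ such that every analytic (or $C^\ell$) principal eigenfunctional on $V$ yields one of the same class and index on $U$.*

*Proof.* Since $|x_j|\le2\|x\|_{\mathbb X}$, one has $\|\mathrm e^{t\mathcal A}\|_{\mathbb X\to\mathbb W}\le Ct^{-1/2}$ for $0<t\le1$. Choose $t_0\in(0,1]$ such that $\mathcal T(t_0)\Sigma_c\subset V$.

By the implicit function theorem applied to the variation of constants formula, the solution in $C([0,t_0];\mathbb X)$ depends analytically on the initial state near $\Sigma_c$. The same formula and the integrable bound above show that $\mathcal T(t_0)$ is analytic with values in $\mathbb W$. Take $U=\mathcal T(t_0)^{-1}V$ and replace $\varphi_i$ by $\mathrm e^{-\lambda_it_0}\varphi_i\circ\mathcal T(t_0)$. This preserves the eigenvalue relation and the normalization. ∎

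The nonlinearity in (4) is quadratic in $y$. Rescaling $y$ therefore makes it small on a ball of any radius less than $R$, which leads to the following theorem.

**Theorem 1 (Existence).** *Let $\omega$ be Diophantine and $|\sigma(c)|<R$. Then real analytic principal eigenfunctionals $\varphi_i$, $i\in\mathbb N_0$, exist on a common neighborhood of $\Sigma_c$.*

*Proof.* Consider power series $K=\sum_{m\ge2}K_m$ of symmetric $m$-linear maps on $\ell^1$, with components $K^i(v)=\sum_{\mathbf j}K^i_{\mathbf j}v_{\mathbf j}$. The multilinear norm is $\|K_m\|=\sup_{\mathbf j}\sum_i|K^i_{\mathbf j}|$. Put $|K|_r=\sum\|K_m\|r^m$, and let $|K|_r'$ be its derivative in $r$. Termwise majorization gives

$$|K|'_{r-\delta}\le|K|_r/\delta,\qquad |DK\cdot H|_r\le|K|'_r|H|_r .$$

For $|L|_r,|\tilde L|_r\le\delta$, it also gives

$$|K\circ(\mathrm{id}+L)|_r\le|K|_{r+\delta},\qquad |K\circ(\mathrm{id}+L)-K\circ(\mathrm{id}+\tilde L)|_r\le|K|'_{r+\delta}|L-\tilde L|_r .$$

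*Scaling.* Choose $|\sigma(c)|<r_*<r_0<R$. By Lemma 1, the series of $P$ converges absolutely at $r_0$. Likewise $G=\sum_{p\ge0,\,q\ge2}G_{pq}s^p\eta^q$ with $\sum|G_{pq}|r_0^p\eta_0^q<\infty$ for some $\eta_0>0$. In the variables $v_0=s$ and $v_j=y_j/\epsilon$, $j\ge1$, system (4) reads

$$\dot v_i=\lambda_iv_i+H^i(v),\qquad |H|_{r_0}\le C\sum_{p,q}|G_{pq}|r_0^{p+q}\epsilon^{q-1}=O(\epsilon).\tag{8}$$

A solution of (8) means a continuous curve in $\ell^1$ satisfying these scalar equations.

*One step.* Let $0<4\delta<r\le r_0$, and define $K^i_{\mathbf j}=H^i_{\mathbf j}/(\lambda_i-\lambda_{\mathbf j})$. In degree $m\ge2$, the denominator is

$$a\big(\omega(N(\mathbf j)-i^2)-(m-1)\big).$$

By (2), its modulus is at least $a\gamma m^{-\alpha}$. Hence $|K|_{r-\delta}\le C_0\delta^{-\alpha}|H|_r$, where $C_0$ depends only on $a,\gamma,\alpha,r_0$.

Suppose that $b:=C_0\delta^{-\alpha-1}|H|_r\le1/2$. Then $|K|_{r-\delta}\le\delta$ and $|K|'_{r-2\delta}\le b$. The map $L\mapsto-K\circ(\mathrm{id}+L)$ is therefore a contraction of $\{|L|_{r-3\delta}\le\delta\}$. With its fixed point $L$, put

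$$H^+=(DK\cdot H)\circ(\mathrm{id}+L),\qquad\text{so that}\quad |H^+|_{r-3\delta}\le b\,|H|_r .$$

Let $v(t)$ solve (8) with $\|v\|\le r-4\delta$, and put $w=v+K(v)$. Since $\mathrm{id}+K$ is injective on the ball of radius $r-2\delta$, one has $v=w+L(w)$. The identity $\lambda_{\mathbf j}K^i_{\mathbf j}=\lambda_iK^i_{\mathbf j}-H^i_{\mathbf j}$ shows that the termwise time derivative of $K^i(v(t))$ converges absolutely, with a bound uniform in $t$. Fubini's theorem thus justifies termwise differentiation, and

$$\dot w_i=\lambda_iw_i+DK^i(v)H(v)=\lambda_iw_i+(H^+)^i(w).$$

*Iteration.* Use $\delta_n=2^{-n}(r_0-r_*)/8$ and $r_{n+1}=r_n-3\delta_n$. The corresponding numbers $b_n$ satisfy $b_{n+1}\le2^{\alpha+1}b_n^2$. For small $\epsilon$ one has $b_0\le2^{-\alpha-2}$. Then every step is admissible, and the nonlinearities tend to zero.

After $n$ steps, a point with $\|v\|\le r_*$ has norm at most $r_*+\sum_{l<n}\delta_l\le r_n-4\delta_n$. The composed transformations therefore converge uniformly on the complex ball $\|v\|<r_*$. Their limit $\Phi(v)=v+O(\|v\|^2)$ is holomorphic. Passing to the limit in the variation of constants formula gives $\Phi^i(v(t))=\mathrm e^{\lambda_it}\Phi^i(v(0))$.

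The ball contains $J_c\times\{0\}$. Thus $\Phi^0$ and $\epsilon\Phi^i$, $i\ge1$, are principal eigenfunctionals on a $\mathbb W$-neighborhood of $\Sigma_c$. Lemma 4 completes the proof. ∎

## V. Eigenfunctionals beyond the Barrier

Two fast modes $\phi_j$ and $\phi_{j+i}$ drive the mode $\phi_i$ through the quadratic term in (4). The associated exponent in (6) is

$$\mu_{ij}=2\omega j(j+i)-1,\qquad i\ge0,\ j\ge1 .$$

Smoothness at the origin selects one solution of each of these Euler equations. The next lemma shows that a nonflat lifting forces the selected solutions to be bounded in $j$.

**Lemma 5 (Necessary condition).** *Let $\omega$ be irrational and $S=\sigma(c)\neq0$. If a $C^\infty$ linear lifting near $\Sigma_c$ is not flat on $\Sigma_c$, then $\sup_j|k(\mu_{ij},S)|<\infty$ for some $i\in\mathbb N_0$.*

*Proof.* After subtracting $\psi[0]$ and changing the basis, one may assume that $\psi[0]=0$ and that $\Lambda$ is lower triangular. Let $\theta$ be the first component that is not flat on $\Sigma_c$, and let $\lambda$ be its diagonal entry. Then $(\mathcal L\theta)_m=\lambda\theta_m$ on $J_c$ for all $m$.

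Let $q$ be the least index with $\theta_q\not\equiv0$ on $J_c$. By (5), $\mathcal L_0\theta_q=\lambda\theta_q$. The coefficient of $y_{\mathbf j}$ in $\theta_q$ thus solves the homogeneous equation (6) with exponent $(\lambda-\lambda_{\mathbf j})/a$. By Lemma 3, it vanishes unless

$$\lambda/a=p+q-\omega N(\mathbf j)\qquad\text{for some }p\in\mathbb N_0,$$

and in that case it is a multiple of $s^p$. Since $\omega$ is irrational, $\lambda$ determines both $p$ and $N(\mathbf j)$. Consequently,

$$\theta_q=s^p\,\Pi(y_1,\dots,y_n)$$

with a nonzero homogeneous polynomial $\Pi$ in finitely many variables.

*Case $q=0$.* Here $\Pi=C\ne0$ and $\lambda=ap$. Moreover $p\ge1$, because $\theta[0]=0$. The coefficients of $\theta_1$ solve homogeneous Euler equations with the irrational exponents $p-1+\omega j^2$, so $\theta_1=0$. Put $i=0$, and let $\vartheta_j$ be the coefficient of $y_j^2$ in $\theta_2$. Since $\overline{\phi_j^2}=1/2$, (5) gives

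$$s\vartheta_j'-(\mu_{0j}+p-1)\vartheta_j=-\tfrac14Cp\,s^{p-1}h .$$

By uniqueness in Lemma 3, $\vartheta_j=\frac14Cp\,s^{p-1}k(\mu_{0j},s)$.

*Case $q\ge1$.* Choose $i\in\{1,\dots,n\}$ and a term $Cy_{\mathbf m}$ of $\partial\Pi/\partial y_i$ with $C\neq0$. Then $\lambda=ap+\lambda_{\mathbf m}+\lambda_i$. Let $j>n$. Among the cosine coefficients of $y^2$ with indices $1,\dots,n$, only the $i$-th contains $y_jy_{j+i}$, and it does so with the factor one. By (5), the coefficient $\vartheta_j$ of $y_{\mathbf m}y_jy_{j+i}$ in $\theta_{q+1}$ satisfies

$$s\vartheta_j'-(\mu_{ij}+p)\vartheta_j=-\tfrac12C\,s^ph .$$

Hence $\vartheta_j=\frac12Cs^pk(\mu_{ij},s)$.

In both cases, $\vartheta_j(S)$ is a fixed multiple of one bounded multilinear form evaluated at functions $\phi_l$ of norm one. It is therefore bounded in $j$. ∎

The exponents $\mu_{ij}$ are sparse, so cancellations in $k$ along this sequence have to be excluded. Two classical facts are used for this purpose.

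- A compact polar set has Hausdorff dimension zero [14, Ch. III].
- If a compact set $Y\subset\mathbb R$ is not polar, the Green function $g_Y$ of its complement with pole at infinity is positive and harmonic on $\mathbb C\setminus Y$. It tends to zero at all points of $Y$ outside a polar set [15, Sec. 4.4].

**Lemma 6 (Growth).** *There is a set $Z\subset(0,\infty)$ of Hausdorff dimension zero, depending only on $F$ and containing the positive rationals, such that*

$$\sup_j|k(\mu_{ij},S)|=\infty\tag{9}$$

*for all $\omega\notin Z$, all $i\in\mathbb N_0$ and all rational $S\in J$ with $|S|>R$.*

*Proof.* Fix $i$ and $S$, and choose $\delta\in(0,1)$ with $\delta|S|<R$. Splitting the integral (7) at $\delta$ and continuing in $\mu$ gives

$$k(\mu,S)=\sum_{m\ge0}\frac{h_mS^m\delta^{m-\mu}}{\mu-m}-\int_\delta^1h(S\tau)\tau^{-\mu-1}\mathrm d\tau.\tag{10}$$

Since $|\sin\pi\mu|\le\pi|\mu-m|\mathrm e^{\pi|\operatorname{Im}\mu|}$, the function $E(\mu)=\pi^{-1}\sin(\pi\mu)\,k(\mu,S)$ is entire. It satisfies

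$$|E(\mu)|\le C\mathrm e^{C|\mu|},\qquad E(m)=(-1)^mh_mS^m .$$

Put $n_j=2j(j+i)$. For a positive integer $M$, consider the compact set

$$Y=\{\omega\in[1/M,M]:\ |E(\omega n_j-1)|\le M\text{ for all }j\ge1\}.$$

Every irrational $\omega$ violating (9) lies in such a set. There are countably many triples $(i,S,M)$, so it suffices to show that $Y$ is polar.

Suppose that it is not, and choose $\omega_0\in Y$ at which $g_Y$ tends to zero. The subharmonic functions

$$V_j(\zeta)=n_j^{-1}\log\big(|E(\zeta n_j-1)|/M\big)$$

are nonpositive on $Y$ and uniformly bounded above on $|\zeta|=M+1$. The maximum principle gives $V_j\le C'g_Y$ on $\{|\zeta|<M+1\}\setminus Y$, with $C'$ independent of $j$. Hence, for each $\epsilon>0$, there is an open interval $O\subset(\omega_0/2,\infty)$ around $\omega_0$ on which $V_j\le\epsilon$ for all $j$.

Since $n_{j+1}/n_j\to1$, each large integer $m$ admits a $j$ with $(m+1)/n_j\in O$. Therefore

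$$|h_mS^m|=|E(m)|\le M\mathrm e^{\epsilon n_j}\le M\mathrm e^{2\epsilon(m+1)/\omega_0}.$$

As $\epsilon$ is arbitrary, $R\ge|S|$. This is a contradiction. ∎

The two lemmas combine to give the main result.

**Theorem 2 (Barrier).**

*(a) Let $\omega\notin Z$ and $|\sigma(c)|\ge R$. Then every $C^\infty$ linear lifting on a neighborhood of $\Sigma_c$ is flat on $\Sigma_c$.*

*(b) If $h$ is not a polynomial, in particular if $I\neq\mathbb R$, there is a residual set of irrational $\omega>0$ for which every $C^\infty$ linear lifting near the origin is flat at the origin.*

*Proof.* (a) The neighborhood contains a longer segment $\Sigma_{c'}$ for which $\sigma(c')$ is rational and $|\sigma(c')|>R$. By Lemmas 5 and 6, the lifting is flat on $\Sigma_{c'}$.

(b) If $I\ne\mathbb R$, then $h$ is not a polynomial by Lemma 2. Fix $i$, a positive integer $M$ and a rational $S\in J\setminus\{0\}$. Consider the set of $\omega$ for which $|k(\omega n_j-1,S)|>M$ for some $j$, where poles count as infinite values. This set is open. By (10), which holds for these $S$ as well, it contains $(m+1)/n_j$ whenever $h_m\neq0$. These points are dense, since infinitely many $h_m$ are nonzero and $n_{j+1}/n_j\to1$.

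The irrational numbers in the intersection of these countably many sets form a residual set. For them, (9) holds for all $i$ and all rational $S\in J\setminus\{0\}$. Now apply Lemma 5 to a short segment. ∎

By Theorems 1 and 2(a), for all $\rho$ outside a set of Hausdorff dimension zero,

$$\text{a }C^\infty\text{ principal eigenfunctional exists near }\Sigma_c\iff|\sigma(c)|<R .$$

In that case, all of them exist and can be chosen analytic.

*Remark 1.* The modal components of a local $C^\infty$ conjugacy to the linearization are eigenfunctionals with nonzero derivative. Thus, for the parameters in Theorem 2(b), the conjugacy in [1, Assumption 2] cannot be a $C^\infty$ diffeomorphism, despite hyperbolicity and nonresonance. ◁

The next theorem shows that $C^\infty$ cannot be replaced by any finite smoothness class in Theorem 2. The condition $\omega>1$ means that $\lambda_0$ is the only unstable eigenvalue.

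**Theorem 3 (Finite smoothness).** *Let $\omega>1$ be irrational and $c\in I\setminus\{0\}$. There is a neighborhood of $\Sigma_c$ which carries a $C^\ell$ principal eigenfunctional $\varphi_i$ for every $i\in\mathbb N_0$ and every finite $\ell\ge1$.*

*Proof.* Work in $\mathbb W$, and write (4) in the form (8) with $\epsilon=1$. Choose a compact interval $J_0\subset J$ and a smooth function $\chi(s)$ that is supported in the interior of $J_0$ and equals one near $J_c$. For small $\delta$, all derivatives of $H$ are bounded on $J_0\times\{\|y\|<\delta\}$, and $\|H\|\le C\|y\|^2$ there.

Replace $H$ by $\chi H$ and decrease $\delta$. This gives a semiflow $\tilde{\mathcal T}(t)$ on $\mathbb R\times\{\|y\|<\delta\}$ with

$$\|y(t)\|\le\mathrm e^{-\beta t}\|y(0)\|,\qquad\|D^l\tilde{\mathcal T}(t)\|\le C_l\mathrm e^{lMt},\quad l\ge1.\tag{11}$$

Here $\beta=-\lambda_1/2>0$ and $M=a+\sup\|D(\chi H)\|$. The second bound follows from Gronwall's inequality by induction on $l$. Fix $n\ge2$ with $(n+1-\ell)\beta>\ell M+|\lambda_i|$.

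First, $\theta=v_i+\sum_{m=2}^n\theta_m$ is constructed on $J_0$ by solving

$$(\mathcal L_0-\lambda_i)\theta_m=-b_m,\qquad b_m=(D\theta\cdot H)_m .$$

The right-hand side involves only terms of $\theta$ of degree less than $m$. An $m$-linear form on $\ell^1$ is a bounded array, and each of its entries obeys (6) with exponent $\mu=1-m+\omega(N(\mathbf j)-i^2)$. These exponents avoid $\mathbb N_0$, and only finitely many distinct values lie below any given bound.

Suppose that $b_m$ is of class $C^{\ell'}$ in $s$. For $\mu<\ell'$, use $\mathcal S_\mu$. For $\mu>\ell'$, extend the entry $g$ to $\tilde g$ on $\mathbb R$ by a fixed bounded extension operator, and use the solution

$$k(s)=\int_1^\infty\tilde g(s\tau)\tau^{-\mu-1}\mathrm d\tau,\qquad\|k\|_{C^{\ell'}}\le\frac{\|\tilde g\|_{C^{\ell'}}}{\mu-\ell'} .$$

The entries of $\theta_m$ are then uniformly bounded in $C^{\ell'}(J_0)$. Hence $\theta_m$ is $C^{\ell'-1}$ with values in the bounded $m$-linear forms, and $b_{m+1}$ is $C^{\ell'-2}$. Starting with $\ell'=\ell+2n$ yields $\theta\in C^{\ell+1}$.

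The entries $\mu k=sk'+g$ are uniformly bounded, so $\theta$ may be differentiated termwise along solutions of (4). This gives $\mathrm d\theta/\mathrm dt=\lambda_i\theta+e$, where $e=D\theta\cdot H-\sum_{m=2}^nb_m$. The expansion of $e$ in $y$ starts at degree $n+1$. Therefore $\|D^l(\chi e)\|\le C\|y\|^{n+1-\ell}$ for $l\le\ell$. By (11) and the choice of $n$, the integral in

$$\varphi_i=\theta+\int_0^\infty\mathrm e^{-\lambda_it}(\chi e)\circ\tilde{\mathcal T}(t)\,\mathrm dt$$

converges in $C^\ell$. It vanishes together with its first derivative at $y=0$. On the open set where $\chi=1$ identically, one obtains $\mathrm d\varphi_i/\mathrm dt=\lambda_i\varphi_i+e-\chi e=\lambda_i\varphi_i$. This neighborhood does not depend on $i$ or $\ell$, and Lemma 4 applies. ∎

## VI. Approximation by Polynomial Dictionaries

The dictionary in [1] consists of functionals $\langle f,x^p\rangle^q$, which are continuous polynomials on $\mathbb X$. The lower bound of this section holds for all polynomial dictionaries, regardless of the data and the fitting method. Consider the data region

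$$\Omega_\delta=\{\xi+y:\ \xi\in\Sigma_c,\ y\in D(\mathcal A),\ \bar y=0,\ \|y''\|_{\mathbb X}\le\delta\}$$

and the best residual for the leading eigenfunctional,

$$\mathcal E_d(B)=\inf_{\theta,\hat\lambda}\ \sup_{\Omega_\delta}|\mathcal L\theta-\hat\lambda\theta| .$$

The infimum runs over $\hat\lambda\in\mathbb C$ and over continuous polynomials $\theta$ of degree at most $d$ with $D\theta[0]\phi_0=1$ and $\|D^2\theta\|\le B$ on $\Sigma_c$. This residual is a component of the model error $e_x$ in [1, Sec. IV].

**Theorem 4 (Approximation rates).** *Let $F$ be a polynomial.*

*(a) If $\omega$ is Diophantine and $|\sigma(c)|<R$, there are $\delta,B,C,\kappa>0$ with $\mathcal E_d(B)\le C\mathrm e^{-\kappa d}$ for all $d\ge1$.*

*(b) If $\omega\notin Z$ and $|\sigma(c)|>R$, then for all $\delta,B>0$ there are $C,\kappa>0$ with $\mathcal E_d(B)\ge Cd^{-\kappa}$ for all $d\ge1$.*

*Proof.* (a) By Theorem 1 and compactness, $\varphi_0[\xi+y]$ is holomorphic and bounded for $\xi$ in an ellipse with foci $0,c$ and $y$ in a complex ball. Expand it in Chebyshev polynomials of $\xi$ and homogeneous polynomials of $y$. On a smaller set of the same form, Cauchy's estimates bound the term of bidegree $(p,q)$ by $Cr^{p+q}$ with some $r<1$.

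Since $\xi=\bar x$ and $y=x-\bar x$ are linear in $x$, truncation at $p+q\le d$ gives a polynomial of degree at most $d$. For small $\delta$, its error and the first two derivatives of the error are exponentially small on $\Omega_\delta$. Moreover, $\rho x''+F(x)$ is bounded there. Normalizing the truncation proves the claim for large $d$. For the remaining $d$, use $\theta=\bar x$.

(b) Shortening the segment does not increase $\mathcal E_d(B)$, so assume that $S=\sigma(c)$ is rational. By Lemma 6, there is a $j$ with

$$|k(\mu_{0j},S)|>2BW'(S)^2.\tag{12}$$

Put $\ell=\lceil4\omega j^2\rceil$, which exceeds the irrational number $4\omega j^2$.

For an admissible pair $(\theta,\hat\lambda)$, let $e=\mathcal L\theta-\hat\lambda\theta$. Denote the Taylor coefficients of $1$, $y_{2j}$ and $y_j^2$ in $\theta$ by $\vartheta_0,\vartheta_1,\vartheta_2$, and those in $e$ by $e_0,e_1,e_2$. Then (5) gives

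$$\begin{aligned}as\vartheta_0'-\hat\lambda\vartheta_0&=e_0,\\ as\vartheta_1'+(\lambda_{2j}-\hat\lambda)\vartheta_1&=e_1,\\ as\vartheta_2'+(2\lambda_j-\hat\lambda)\vartheta_2+\tfrac a4h\,(\vartheta_0'+\vartheta_1)&=e_2 .\end{aligned}\tag{13}$$

For $l\in\{j,2j\}$, the rectangle $\{\xi+\eta\phi_l:\xi\in\Sigma_c,\ |\eta|\le\delta/(l\pi)^2\}$ lies in $\Omega_\delta$. On it, $e$ is a polynomial in $(\xi,\eta)$ of degree at most $d+\deg F$. Markov's inequality states that $\|p'\|_\infty\le(\deg p)^2\|p\|_\infty$ on $[-1,1]$. Applying it in each variable and passing to the fixed coordinates $(s,y)$ gives, on $J_c$,

$$\|e_0\|_{C^{\ell+2}}+\|e_1\|_{C^\ell}+\|e_2\|_{C^\ell}\le Cd^{2\ell+4}\sup_{\Omega_\delta}|e| .$$

Suppose that the right-hand side tends to zero along a sequence of admissible pairs, of arbitrary degrees. Differentiating the first equation of (13) at $s=0$ gives $a-\hat\lambda=e_0'(0)\to0$. Lemma 3 now applies three times.

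1. The function $\vartheta_0''$ solves (6) with $g=-e_0''/a$ and an exponent tending to $-1$. Hence $\vartheta_0'\to1$ in $C^\ell$.
2. The exponent for $\vartheta_1$ tends to $4\omega j^2<\ell$. Hence $\vartheta_1\to0$ in $C^\ell$.
3. The exponent for $\vartheta_2$ tends to $\mu_{0j}$. Hence $\vartheta_2\to\frac14k(\mu_{0j},\cdot)$.

However,

$$|\vartheta_2(S)|=\tfrac12W'(S)^2\,|D^2\theta[c](\phi_j,\phi_j)|\le\tfrac12BW'(S)^2,$$

which contradicts (12). The claim follows with $\kappa=2\ell+4$. ∎

## VII. Example

*1) Power Nonlinearities:* Let $F(c)=a(c+\beta c^{p+1})$ with $\beta\ne0$ and an integer $p\ge1$. With $\zeta=-\beta s^p$, one finds

$$\sigma(c)=\frac c{(1+\beta c^p)^{1/p}},\qquad W(s)=\frac s{(1+\zeta)^{1/p}},\qquad sh(s)=-\frac{p(p+1)\zeta}{(1+\zeta)^2}.$$

Hence $R=|\beta|^{-1/p}$, and $|\sigma(c)|<R$ is equivalent to $\beta c^p>-1/2$.

Let $\zeta>0$ and $\nu=(\mu+1)/p$. For $-1<\mu<0$, formula (7) becomes $sk=(p+1)\int_0^1\zeta\tau^{-\nu}(1+\zeta\tau)^{-2}\mathrm d\tau$. The corresponding integral over $(0,\infty)$ is a Beta integral. Thus

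$$\frac{s\,k(\mu,s)}{p+1}=\frac{\pi\nu\,\zeta^\nu}{\sin\pi\nu}-\int_1^\infty\frac{\zeta\tau^{-\nu}}{(1+\zeta\tau)^2}\,\mathrm d\tau,\tag{14}$$

and by continuation this holds for all noninteger $\nu>0$. The last integral is at most $1/(4\nu)$. Therefore (9) holds for every irrational $\omega$ as soon as $\zeta\ge1$. For this family, $Z$ can be taken to be the positive rationals. Formula (14) also shows that (12) holds with $j^2=O(\log(2+B))$. Consequently, $\kappa=O(\log(2+B))$ in Theorem 4(b).

For $F(c)=c-c^3$, the barrier is $|c|=1/\sqrt2$, the crossover point of [10]. For the ODE, only the mode expansion fails there. For the PDE with Diophantine $\omega$, the smooth principal eigenfunctionals end there.

*2) The System of Deutscher and Enderes:* The example in [1] has $\rho=1$ and $F(c)=(c+c^2)/2$. Thus $I=(-1,\infty)$ and $\omega=2\pi^2>1$. This number is Diophantine, because $\pi^2$ has irrationality measure less than $5.45$ [16]. All hypotheses on $\omega$ are therefore verified, and the following holds.

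- For $c>-1/2$, all principal eigenfunctionals exist and are analytic near $\Sigma_c$. This includes every $c>0$, although the uncontrolled solution from $c$ blows up.
- For $-1<c\le-1/2$, every $C^\infty$ linear lifting near $\Sigma_c$ is flat on $\Sigma_c$, although the solution from $c$ converges to the stable equilibrium $-1$. Principal eigenfunctionals of each finite smoothness class exist there.

The barrier is not a limit of stabilizability. Under $u=-x(1,t)$, nonpositive solutions stay nonpositive and bounded by comparison. Let $\kappa_0$ be the least positive root of $\kappa_0\tan\kappa_0=1$, so that $\kappa_0^2$ is the first eigenvalue of $-\partial_z^2$ with the resulting boundary conditions. Then

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x\|_{L_2}^2\le(\tfrac12-\kappa_0^2)\|x\|_{L_2}^2 .$$

Since $\kappa_0>\pi/4$, all these solutions decay exponentially.

*3) Galerkin Approximations:* Truncate the same system to the modes $\phi_0,\dots,\phi_n$ with $n\ge1$. Siegel's theorem and the backward flow give an analytic principal eigenfunction $\varphi_0^{(n)}$ near every $\Sigma_c$ with $c>-1$. Thus no truncation has a barrier. The case $q=0$ in the proof of Lemma 5 applies unchanged and yields

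$$D^2\varphi_0^{(n)}[c](\phi_n,\phi_n)=\frac{k(\mu_{0n},s)}{2W'(s)^2},\qquad s=\sigma(c).$$

At $c=-2/3$ one has $\zeta=2$, $W'=1/9$ and $\nu=4\pi^2n^2$. By (14), the modulus of this derivative exceeds $2^{4\pi^2n^2}$. In the truncations, the barrier appears as divergence under refinement.

## VIII. Concluding Remarks

For space-independent reactions and almost every diffusion coefficient, the reaction ODE alone determines the range of smooth eigenfunctionals along the constant orbits. The design in [1] needs only finitely many derivatives, so it is not ruled out beyond the barrier. Its polynomial approximation there is, however, subject to Theorem 4(b). No claim is made that the barrier causes the particular loss of stability reported in [1]. It remains open to locate the barrier for space-dependent coefficients and to describe the full domain of the eigenfunctionals away from the constant states.
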